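# Optimal Patterns for the Nonlinear Antiphon

Claude

*Autonomous unpublished manuscript*

***Abstract*—We** ask how far the capacity of Whittle's antiphon can be raised by choosing its $m$ patterns in $\{-1,1\}^n$ instead of drawing them at random. Messages are uniform on $\{-1,1\}^m$. The channel is noiseless and applies a fixed distortion $G$ with positive linear gain, Lipschitz up to a function of bounded variation. For odd nonlinear $G$, the optimal memory size is asymptotically $\frac{q_G}{1-q_G}\frac{n}{2\log n}$, where $q_G\frac{n}{2\log n}$ is the size obtained by Mazza with random patterns. Moreover, the least error probability is $\exp(-\Theta(n/m))$ for $Cm\log m\le n\le m^{2-\gamma}$, with $\gamma>0$ fixed, and recovering every message takes $m^2$ nodes up to logarithmic factors.

## I. Introduction

Let $A=[a^1,..,a^m]\in\{-1,1\}^{n\times m}$ be a matrix of patterns, and write $C_-^m=\{-1,1\}^m$. The antiphon (Whittle [14]) stores a message by superposing the patterns, passes the sum through a channel, and reads the message back by correlation with the same patterns. In the form studied by Mazza [8], the channel is a function $G:\mathbb R\to\mathbb R$ acting componentwise, and a message $\eta\in C_-^m$ follows the cycle

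$$\eta\longrightarrow y=G(A\eta/\sqrt m)\longrightarrow \mathrm{Sgn}(A^Ty-\theta)=\eta^*.$$

Here $\theta\in\mathbb R^m$ is a threshold, and ties are settled by any fixed rule. Let $P_e=P(\eta^*\ne\eta)$ for uniform $\eta$, and let $N$ be a standard normal variable. For bounded smooth $G$ with $\mathrm E(NG(N))>0$ and *random* patterns, Theorem 2 of [8] gives $P_e\to0$ below the memory size

$$q_G\frac{n}{2\log n},\qquad q_G=\frac{(\mathrm E\,NG(N))^2}{\mathrm E\,G(N)^2}.$$

This parallels the capacity of the Hopfield network [9]. In that network, however, the patterns are the data. In the antiphon the data is $\eta$, and the patterns form a code which the designer may choose. It is therefore natural to ask what the *best* patterns achieve, that is, to study

$$P^*(n,m):=\min_{A\in\{-1,1\}^{n\times m},\ \theta\in\mathbb R^m}P_e .$$

We determine the optimal memory size, with its constant, for odd nonlinear $G$ (Theorem 1). We also determine the order of the optimal error exponent (Theorem 2). The main work lies in the converses, which hold for every matrix $A$.

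The closest earlier result is due to Shevchenko, Kögler, Hassani and Mondelli [12]. They minimize the *mean square* error of a two-layer autoencoder with Gaussian input over all weights, and the variance computation (II.1) below is of their kind. For $G=\mathrm{Sgn}$, the ratio $q_G/(1-q_G)$ is also familiar from the signal-to-distortion ratio of one-bit zero-forcing on random channels [11]. Such second moments do not decide whether any bit is wrong.

Recent work on threshold readout gives lower bounds for uniform recovery [3], guarantees for typical and worst supports [5], and sharp thresholds for Gaussian dictionaries [7]. It concerns undistorted sparse superpositions of more patterns than dimensions. In our setting $m<n$, the patterns may be orthogonal, and the obstruction comes from $G$ alone.

## II. The linear model

Throughout, $G$ is the sum of a Lipschitz function and a function of bounded variation, and

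$$\mu:=\mathrm E(NG(N))>0 .$$

This covers the distortions of Theorem 2 i) of [8], and also hard clipping. Let $G_o(u)=(G(u)-G(-u))/2$, with Hermite expansion $G_o=\sum_{p\text{ odd}}c_p\mathrm{He}_p/\sqrt{p!}$. Then $c_1=\mu$, and we set

$$\sigma^2:=\mathrm E\,G_o(N)^2-\mu^2=\sum_{p\ge3}c_p^2 .$$

Suppose first that $G_o(u)\equiv\mu u$, as for $G(u)=u$ or $G(u)=\max(u,0)$. Let $H$ be a Hadamard matrix of order $m$, and let $A$ consist of $H$ stacked on $-H$. Then $A^Ty=2\mu\sqrt m\,\eta$, so $P^*(2m,m)=0$. Designed patterns thus give a positive capacity in Whittle's sense, with $m$ proportional to $n$.

For general $G$, a weak form of orthogonality is necessary. Let $\rho=AA^T/m$ be the matrix of correlations between rows, and let $\|\cdot\|_F$ be the Frobenius norm. Since $\rho$ has trace $n$ and rank at most $m$, we always have $\|\rho\|_F^2\ge n^2/m$.

**Lemma 1** *There are $c_0,C>0$, depending only on $G$, such that for large $m$, $P_e\le c_0$ implies $\|\rho\|_F^2\le Cn^2/m$.*

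Orthogonality removes the linear crosstalk, but not the crosstalk created by the distortion. If $\eta$ were standard Gaussian and $G$ odd, the nonlinear parts of the fields $(A^Ty)_r$ would have average variance

$$\sum_{p\ge3}c_p^2\sum_{i,i'}\rho_{ii'}^{\,p+1}\ \ge\ \sigma^2n, \qquad\text{(II.1)}$$

because $p+1$ is even. The signal is $\mu n/\sqrt m$. This suggests a threshold, but does not prove one. Errors require deviations of $\sqrt{2\log m}$ standard deviations, and a well-chosen matrix might have light tails or make all its errors on the same few messages.

## III. Nonlinear distortions

**Theorem 1** *Assume $\sigma>0$, fix $0<\epsilon<1$, and set $n_c=2(\sigma^2/\mu^2)\,m\log m$. Let $m\to\infty$ and $n=n(m)$.*

*(a): If $G$ is odd and $n\ge(1+\epsilon)n_c$, then $P^*(n,m)\to0$. For general $G$, the same holds when $n\ge2(1+\epsilon)n_c$.*

*(b): If $n\le(1-\epsilon)n_c$, then $\liminf P^*(n,m)>0$.*

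For odd $G$ we have $\mu^2/\sigma^2=q_G/(1-q_G)$. The optimal memory size is therefore

$$m\sim\frac{q_G}{1-q_G}\,\frac{n}{2\log n}. \qquad\text{(III.1)}$$

The patterns in (a) are independent on all but $o(n)$ rows, and the remaining rows cancel the linear crosstalk. For (b), we reveal the message block by block and bias each block slightly, so that a given neuron errs. We do this for many neurons, in nearly orthogonal directions. The mixture of the biased laws is then so close to uniform that errors must also occur under the uniform law.

**Example 1 (Hard clipping)** *For $G=\mathrm{Sgn}$ we have $q_G=2/\pi$. The size $n/(\pi\log n)$ reached by random patterns can be raised to $n/((\pi-2)\log n)$, a factor of about $2.75$, and no further.*

**Example 2 (Weak distortion)** *Let $G(u)=u+b\sin u$ with $0<b<1$. The channel is smooth and invertible, and $\sigma^2=b^2(\sinh1-1)/e>0$. However small $b$ is, no choice of patterns retains the positive capacity of section II.*

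## IV. The error probability

We next consider larger $n$, up to the point where every message is recovered.

**Theorem 2** *Assume $\sigma>0$. There are $c,C>0$, depending only on $G$, such that the following holds for large $m$.*

*(a): $P^*(n,m)\le m\exp(-cn/m)$, and $P^*(n,m)=0$ when $n\ge Cm^2$.*

*(b): If $m\log m\le n\le m^2/(\log m)^C$, then*

$$P^*(n,m)\ge\exp\Big(-CK^2\frac nm\Big),\qquad K:=\frac{\log m}{\log(m^2/n)} .$$

Part (a) is the usual random coding bound. Since $K\le1/\gamma$ for $n\le m^{2-\gamma}$, part (b) shows that its exponent has the optimal order in that range, once $n/(m\log m)$ is large. Part (b) also shows that every set of patterns loses some message when $m\log m\le n\le m^2/(\log m)^C$. The proof gives this last conclusion for $n<m\log m$ as well.

## V. Concluding remark

For an odd nonlinear distortion, choosing the patterns multiplies the memory size of [8] by exactly $1/(1-q_G)$. Several points remain open. We have not shown that $P^*\to1$ in Theorem 1(b). A factor 2 separates our bounds when $G$ is not odd, and a power of $\log m$ separates them for the recovery of all messages. Additive channel noise has not been treated.

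## VI. Appendix

**Preliminaries:** The constants $c,C$ may depend on $G$ and on parameters that are kept fixed, and $m$ is large. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The vector $x^J$ is $x$ with its coordinates outside $J$ set to zero. Let $\hat A=A/\sqrt m$, with rows $\hat a_i$, and put

$$u_i(x)=\hat a_i^Tx,\qquad \rho^J_{ii'}=\hat a_i^T\hat a_{i'}^J,\qquad h_r(\eta)=\sum_ia_i^rG(u_i(\eta)).$$

Note that $\|\rho^J\|_F\le\|\hat A^T\hat A\|_F=\|\rho\|_F$. The signal is

$$s:=\mathrm E(\eta_rh_r)=g_1n/\sqrt m,\qquad g_1=\mathrm E(u_iG(u_i))\to\mu .$$

Besides the classical inequalities in [1], we use two facts about the uniform cube, for $q\ge2$.

- A polynomial $f$ of degree $d$ satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ (hypercontractivity, [10]).
- If $\delta_jf$ is the change in $f$ when coordinate $j$ is flipped, then $\|f-\mathrm Ef\|_q\le C_q\|(\sum_j(\delta_jf)^2)^{1/2}\|_q$ (the moment Efron–Stein inequality, [1]).

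If both $\eta$ and $-\eta$ are recovered, then $\eta_r(h_r(\eta)-h_r(-\eta))\ge0$ for every $r$. In the proofs of Lemma 1 and of the two converses, we may thus replace $G$ by $G_o$ and work with the event

$$\mathcal E=\{\eta_rh_r(\eta)<0\text{ for some }r\},\qquad P(\mathcal E)\le2P_e .$$

Extend $h_r$ multilinearly to $[-1,1]^m$, so that $h_r(x)$ is its expectation under the product law with mean $x$. A *partial message* is a vector $\omega\in\{-1,0,1\}^m$ whose free set $V=\{j:\omega_j=0\}$ has size $m'\ge\delta m$, for a fixed $\delta>0$.

Let $S_k$ be the $k$th elementary symmetric polynomial. Let $Mf(u)$ and $\Delta f(u)$ be the half-sum and half-difference of $f(u+m^{-1/2})$ and $f(u-m^{-1/2})$. For $x\in\{-1,1\}^V$,

$$G(u_i(\omega+x))=\sum_{k=0}^{m'}\phi_{i,k}(\omega)S_k(\hat a_i\circ x),\qquad \phi_{i,k}(\omega)=m^{k/2}(\Delta^kM^{m'-k}G)(u_i(\omega)). \qquad\text{(VI.1)}$$

Since $|G(u)-G(v)|\le C(1+|u-v|)$, the variance of the left side is bounded, whatever real number stands in place of $u_i(\omega)$. Parseval's identity gives

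$$\|m^{k/2}\Delta^kM^{m'-k}G\|_\infty\le Cm^{k/2}\binom{m'}{k}^{-1/2}\le(Ck)^{k/2},\qquad k\ge1. \qquad\text{(VI.2)}$$

In particular, $|\partial_jh_r(\omega)|\le Cs$ for $j\in V$.

On vectors with $\ell$ entries equal to $\pm m^{-1/2}$ and the others zero,

$$S_1S_k=(k+1)S_{k+1}+\frac{\ell-k+1}{m}S_{k-1}. \qquad\text{(VI.3)}$$

For fixed $k$, $S_k$ is therefore a polynomial in $S_1$ with bounded coefficients. When $\ell=m$, this polynomial tends to $\mathrm{He}_k/k!$. For odd $G$, the central limit theorem then gives $g_p:=\phi_{i,p}(0)\to\sqrt{p!}\,c_p$ for odd $p$, while $g_p=0$ for even $p$. Differentiating (VI.1), written at the partial message $0$, gives

$$\phi_{i,1}(\omega)=\sum_{p\ge1}g_pS_{p-1}(\hat a_i\circ\omega). \qquad\text{(VI.4)}$$

**Lemma 2** *Let $\omega$ be a partial message.*

*(a): For $z\in\mathbb R^V$ and $k\ge1$, we have $|\phi_{i,k}(\omega)S_k(\hat a_i\circ z)|\le(C\vartheta_i(z))^k$, where $\vartheta_i(z)=|u_i(z)|+|z|/\sqrt m$.*

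*(b): Let $f_i(x)$ be the sum of the terms with $k\ge2$ in (VI.1). For uniform $x$, we have $|\mathrm Ef_if_{i'}|\le C((\rho^V_{ii'})^2+1/m)$.*

**Proof:** (a): Bounds of this type for $S_k$ are known, see [4]. For complex $w$,

$$\Big|\prod_j(1+w\hat a_i^jz_j)\Big|\le\exp(|w|\vartheta_i+|w|^2\vartheta_i^2/2).$$

Cauchy's estimate on $|w|=\sqrt k/\vartheta_i$ gives $|S_k|\le(C\vartheta_i/\sqrt k)^k$. Now apply (VI.2).

(b): Let $\chi_{i,k}$ be $S_k(\hat a_i\circ x)$ normalized in $L^2$, and write $f_i=\sum_kw_{i,k}\chi_{i,k}$. Then $\sum_kw_{i,k}^2\le C$, and

$$\mathrm Ef_if_{i'}=\sum_{k\ge2}w_{i,k}w_{i',k}\kappa_k,\qquad \kappa_k=S_k(a_i^V\circ a_{i'}^V)\Big/\binom{m'}k,$$

where $a_i=\sqrt m\,\hat a_i$. Put $q=\kappa_1=\rho^V_{ii'}m/m'$. The claim is trivial if $|q|>1/2$, so assume $|q|\le1/2$. By (VI.3),

$$(m'-k)\kappa_{k+1}=m'q\kappa_k-k\kappa_{k-1}.$$

Hence $\kappa_2,\kappa_3=O(q^2+1/m)$, and $|\kappa_{k+1}|\le\max(|\kappa_k|,|\kappa_{k-1}|)$ for $3\le k\le m'/4$. For $m'/4\le k\le m'/2$, Parseval's identity gives

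$$\kappa_k^2\le2^{m'}\binom{m'}{k}^{-1}\binom{m'}{m'(1-q)/2}^{-1},$$

which is exponentially small. As $|\kappa_k|=|\kappa_{m'-k}|$, only $k=m'-1$ and $k=m'$ remain.

The function $\chi_{i,m'}$ is a parity, and $\chi_{i,m'-1}=\chi_{i,m'}\chi_{i,1}$. The last two coefficients are thus bounded by $\mathrm E|\delta_jF|$, where $j\in V$ and $F=(G(u_i(\omega+x))-G(u_i(\omega)))\chi_{i,1}^b$ with $b\in\{0,1\}$. This expectation is $O(m^{-1/2})$. For the Lipschitz part of $G$ this is immediate. For the other part, sum the increments of $G$ against the bound $(1+|k|/\sqrt m)P(X=k)\le Cm^{-1/2}$, where $X$ is a sum of $m'-1$ fair signs. □

**Lemma 3** *Let $X$ be a sum of independent centered variables, each bounded by $Cs$. Let $Y$ be centered with $\|Y\|_2\le Cs$. For every $b>0$, $P(X+Y\ge-bs)\ge c(b,C)>0$.*

**Proof:** If $\|X\|_2/s$ exceeds a large constant, the Berry–Esseen theorem gives $P(X\ge\|X\|_2)\ge0.1$, while $P(|Y|>\|X\|_2)\le0.05$. Otherwise $X+Y$ has variance $O(s^2)$, and Cantelli's inequality applies. □

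**Proof of Lemma 1:** Lemma 2(b) at $\omega=0$ gives

$$\sum_r\|h_r\|_2^2=m\sum_{i,i'}\rho_{ii'}\mathrm E\,G(u_i)G(u_{i'})\le Cm\|\rho\|_F^2 .$$

The linear parts $l_r$ of the $h_r$ satisfy $\sum_r\|l_r\|_2^2=g_1^2m\|\rho\|_F^2$. From $\|l_r\|_2^2\le\|h_r\|_{4/3}\|l_r\|_4$, hypercontractivity and Hölder's inequality, we get $\|l_r\|_2^2\le C\|h_r\|_1\|h_r\|_2$. Moreover,

$$\|h_r\|_1=s+2\mathrm E(|h_r|;\eta_rh_r<0)\le s+2\sqrt{P(\mathcal E)}\,\|h_r\|_2 .$$

Summing over $r$ yields $\|\rho\|_F^2\le Cs\|\rho\|_F+C\sqrt{P(\mathcal E)}\,\|\rho\|_F^2$. The result follows for small $c_0$. □

**Proof of Theorem 1(a):** Suppose first that $A$ has independent fair entries. Then $\eta_rh_r$ is a sum of $n$ independent, uniformly subexponential variables of mean $g_1/\sqrt m$. Bernstein's inequality gives

$$P^*(n,m)\le m\exp(-cn/m). \qquad\text{(VI.5)}$$

We may therefore assume that $n$ is of order $m\log m$. Let $G$ be odd.

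*The patterns.* Set $n_2=\lfloor n(\log m)^{-1/4}\rfloor$ and $n_1=n-n_2$. The first $n_1$ rows form a matrix $A_1$ of independent fair signs. Put $D=A_1^TA_1-n_1\mathrm{Id}$. With probability tending to one, $\|D\|\le\lambda:=C\sqrt{nm}$ ([13], Theorem 4.6.1), and we work on this event. The matrix $\Sigma=\mathrm{Id}-D/\lambda$ has unit diagonal and spectrum in $[0,2]$.

Let $\tau^2=e\lambda/n_2$, which tends to zero. The other $n_2$ rows are independent given $A_1$. For each of them, draw $\gamma\sim\mathrm N(0,\Sigma)$, and then independent signs with means $x_j=\tau\sin\gamma_j$.

Fix $\eta$. The estimates below hold for all $r$ simultaneously, with probability tending to one uniformly in $\eta$.

*The first rows* contribute to $h_r$ the amount

$$\frac{\mu n_1\eta_r}{\sqrt m}+\frac{\mu(D\eta)_r}{\sqrt m}+\sum_{i\le n_1}a_i^r(G(u_i)-\mu u_i).$$

The summands have mean $o(m^{-1/2})$ and variance tending to $\sigma^2$. By Bernstein's inequality, the last sum has modulus at most $(1+o(1))\sigma\sqrt{2n\log m}\le(1+o(1))s/\sqrt{1+\epsilon}$. By Hoeffding's inequality, $(D\eta)_r/\sqrt m=O(s)$.

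*The other rows* have uniformly subgaussian $u_i$, by Hoeffding's inequality and Gaussian concentration. Their contribution is thus within $O(\sqrt{n_2\log m})=o(s)$ of its mean given $A_1$, which we now compute.

Put $w=\eta^Tx/\sqrt m$ and $\bar v=\mathrm E|x|^2/m$, and let $\Phi(w)=\mathrm E\,G(w+\sqrt{1-\bar v}\,N)$. Given $x$ and $a_i^r$, the law of $u_i$ is within $O(m^{-1/2})$ of $\mathrm N(w,1-|x|^2/m)$, in both the Kolmogorov and the Wasserstein distance (Berry–Esseen, see [2]). The Gaussian Poincaré inequality gives $\mathrm{Var}(|x|^2/m)=O(1/m)$ and $\|w\|_2=O(\tau)$. Hence

$$\mathrm E(a_i^rG(u_i))=\mathrm E(x_r\Phi(w))+O(m^{-1/2}).$$

Let $\gamma^{(t)}$ be a copy of $\gamma$ with correlation $t$. The Gaussian covariance identity reads

$$\mathrm E(x_r\Phi(w))=\frac{\tau^2}{\sqrt m}\int_0^1\mathrm E\big(\cos(\gamma_r^{(t)})\,\Phi'(w)\,T\big)dt,\qquad T=\sum_j\Sigma_{rj}\eta_j\cos\gamma_j .$$

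Here $\mathrm ET=e^{-1/2}(\Sigma\eta)_r$ and $\mathrm{Var}\,T\le8$. Also, $\Phi'$ is bounded and $\Phi'(w)=\mu+O(|w|+\tau^2)$. The total mean is therefore

$$\frac{\lambda}{\sqrt m}\big((\mu+O(\tau))(\Sigma\eta)_r+O(1)\big)+O\Big(\frac{n_2}{\sqrt m}\Big)=-\frac{\mu(D\eta)_r}{\sqrt m}+o(s).$$

The linear crosstalk cancels, and $\eta_rh_r\ge(1-(1+\epsilon)^{-1/2}-o(1))s$ for all $r$. Averaging over $\eta$ proves the claim.

For general $G$, construct $\lfloor n/2\rfloor$ rows for $G_o$ and append their negatives. A leftover row changes each field by $o(s)$, with probability tending to one. □

**Proof of Theorem 1(b):** Suppose that $P(\mathcal E)\to0$ along a sequence of matrices with $n\le(1-\epsilon)n_c$. Lemma 1 and the bound $\|\rho\|_F^2\ge n$ give

$$cm\le n\le Cm\log m,\qquad \|\hat A\|^2\le\|\rho\|_F\le Cs. \qquad\text{(VI.6)}$$

Put $\nu=\epsilon/20$. We write $X\prec m^b$ if $\|X\|_q\le m^{b+o(1)}$ for every fixed $q$, uniformly in all indices. This relation is compatible with products and with maxima over polynomially many indices. It implies, for each $b'>b$, that $|X|\le m^{b'}$ outside an event of probability $m^{-C}$, for any $C$.

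*Step 1: the directions.* Fix large integers $d$ and $B$. By Hoeffding's inequality applied to a random partition, there is a partition $J_1,..,J_B$ of $\{1,..,m\}$ with

$$|\rho^{J_t}_{ii'}-\rho_{ii'}/B|\le\varepsilon_m:=\log m/\sqrt m\qquad\text{for all }i,i',t. \qquad\text{(VI.7)}$$

Taking $i=i'$ shows that $|J_t|\sim m/B$. Let $U_t=J_1\cup..\cup J_{t-1}$ and $\omega_t=\eta^{U_t}$. Let $\hat A_t$ consist of the columns of $\hat A$ in $J_t$. Define vectors $\phi_t,\xi_t\in\mathbb R^n$ by

$$(\phi_t)_i=\phi_{i,1}(\omega_t),\qquad(\xi_t)_i=\sum_{3\le p\le d}g_pS_{p-1}(\hat a_i\circ\omega_t).$$

By (VI.3), the covariance matrix $\Xi_t$ of $\xi_t$ satisfies

$$(\Xi_t)_{ii'}=\sum_{3\le p\le d}\frac{g_p^2}{(p-1)!}(\rho_{ii'}^{U_t})^{p-1}+O(1/m). \qquad\text{(VI.8)}$$

Let $\Pi_t$ project onto the eigenspaces of $\hat A_t^T\hat A_t$ with eigenvalues at most $\log^2m$, and set $\Gamma_t=\hat A_t\Pi_t\hat A_t^T$. The discarded eigenvalues sum to at most $\|\rho\|_F^2/\log^2m=o(n)$. Thus

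$$0\preceq\Gamma_t\preceq\rho^{J_t},\qquad\|\Gamma_t\|\le\log^2m,\qquad\mathrm{tr}\,\Gamma_t\sim n/B .$$

For $r\in J_B$ and $t<B$, put

$$\nabla_{r,t}=\hat A_t^T(a^r\circ\phi_t),\qquad y_{r,t}=\Pi_t\hat A_t^T(a^r\circ\xi_t).$$

The first vector is the gradient of $h_r$ at $\omega_t$ in the coordinates $J_t$. Both depend only on the earlier blocks. Concatenate them over $t$ into vectors $\nabla_r$ and $y_r$ which vanish on $J_B$. By (VI.4) and the orthogonality of different degrees,

$$v_r:=\mathrm E|y_r|^2=\mathrm E\langle\nabla_r,y_r\rangle .$$

The average of $\mathrm E|y_{r,t}|^2$ over $r\in J_B$ is

$$\frac m{|J_B|}\sum_{i,i'}\rho^{J_B}_{ii'}(\Gamma_t)_{ii'}(\Xi_t)_{ii'} .$$

Insert (VI.8), whose error term contributes $O(\|\rho\|_F^2/m)=o(n)$. Then use (VI.7) to replace $\rho^{J_B}$ by $\rho^{J_t}$, and $\rho^{U_t}$ by $(t-1)\rho^{J_t}$. Since $p\ge3$, this costs at most $C\varepsilon_m\sum_{i,i'}(\rho_{ii'}^2+\varepsilon_m^2)=o(n)$.

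For odd $p$, Schur's product theorem and Jensen's inequality give

$$\sum_{i,i'}(\rho^{J_t}_{ii'})^p(\Gamma_t)_{ii'}\ge\sum_{i,i'}(\Gamma_t)_{ii'}^{p+1}\ge\sum_i(\Gamma_t)_{ii}^{p+1}\ge(1-o(1))nB^{-p-1}.$$

The average of $v_r$ is therefore at least

$$n\sum_{3\le p\le d}c_p^2\sum_{t<B}p(t-1)^{p-1}B^{-p}-o(n).$$

The inner sum tends to 1 as $B\to\infty$. Choose $d$, and then $B$, so that this average is at least $(1-\epsilon/4)\sigma^2n$. Since $v_r\le Cn\log^2m$, at least $m^{1-o(1)}$ indices satisfy

$$v_r\ge(1-\epsilon/2)\sigma^2n. \qquad\text{(VI.9)}$$

Next, $\mathrm E\langle y_r,y_{r'}\rangle=(A^TFA)_{rr'}$, where $F=\sum_{t<B}\Gamma_t\circ\Xi_t$. Schur's inequality gives $\|\Gamma_t\circ\Xi_t\|\le\|\Gamma_t\|\max_i(\Xi_t)_{ii}$, so

$$\|A^TFA\|_F\le\|F\|\,m\|\rho\|_F\le m^{3/2+o(1)} .$$

At most $m^{1+2\nu+o(1)}$ entries thus exceed $m^{1-\nu}$ in modulus. By Turán's theorem, there is a set $I\subset J_B$ with $|I|\ge m^{1-3\nu}$ on which (VI.9) holds and

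$$|\mathrm E\langle y_r,y_{r'}\rangle|\le m^{1-\nu},\qquad r\ne r'. \qquad\text{(VI.10)}$$

*Step 2: concentration.* By (VI.8), $\|\Xi_t\|\le\|\Xi_t\|_F\le Cs$. For a fixed vector $w$ with $|w|\le1$, it follows that $\mathrm E(w^Ty_{r,t})^2\le Cs\log^2m$. Hypercontractivity then gives

$$w^Ty_{r,t}\prec m^{1/4}. \qquad\text{(VI.11)}$$

We also claim that

$$f-\mathrm Ef\prec m^{3/4}\quad\text{for}\quad f=\langle\nabla_{r,t},y_{r,t}\rangle,\quad\langle y_{r,t},y_{r',t}\rangle,\quad\sum_i(\phi_B)_i. \qquad\text{(VI.12)}$$

Each $f$ has the form $\alpha^TF'\beta$, where $F'$ is deterministic, $\|F'\|\le\log^2m$, and $\alpha,\beta$ are among $\phi_t$, $\xi_t$ and the all-ones vector. The coordinate $\alpha_i$ is a function of $u_i(\omega_t)$. Flipping $j\in U_t$ changes it by

$$\delta_j\alpha_i=\eta_j\hat a_i^j\alpha_i'+\alpha_i''/m,\qquad\alpha'=-2\sqrt m\,\Delta M\alpha,\quad\alpha''=2m\Delta^2\alpha .$$

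We have $\alpha_i,\alpha_i',\alpha_i''\prec1$. This follows from (VI.2) for $\phi_t$, and from the polynomial form given by (VI.3) for $\xi_t$. With $w=F'\beta$, we obtain

$$\sum_j(w^T\delta_j\alpha)^2\le2\|\hat A\|^2|\alpha'\circ w|^2+2|\alpha''|^2|w|^2/m\prec m^{3/2}.$$

The same bound holds with $\alpha$ and $\beta$ exchanged. The cross terms satisfy $\sum_j(\delta_j\alpha^TF'\delta_j\beta)^2\prec m$. The moment Efron–Stein inequality now proves (VI.12).

Set $z_r=(1+\nu)s\,y_r/v_r$ for $r\in I$, with blocks $z_{r,t}$. We have $s/v_r\le Cm^{-1/2}$ and

$$\mathrm E|z_r|^2\le(1+o(1))(1+\nu)^2\frac{1-\epsilon}{1-\epsilon/2}\,2\log m\le(2+o(1))(1-8\nu)\log m .$$

Note also that $\partial_rh_r(\omega_B)=m^{-1/2}\sum_i(\phi_B)_i$ has mean $s$. By (VI.10)–(VI.12), there is an event $\Omega$ with $P(\Omega^c)\le m^{-3}$ on which, for all distinct $r,r'\in I$ and all $t$,

$$\|z_{r,t}\|_\infty,\ \|\hat A_tz_{r,t}\|_\infty\le m^{-1/5},\qquad|z_r|^2\le2(1-7\nu)\log m, \qquad\text{(VI.13)}$$

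$$|\langle z_r,z_{r'}\rangle|\le m^{-\nu/2},\qquad\langle\nabla_r,z_r\rangle-\partial_rh_r(\omega_B)\ge\nu s/2. \qquad\text{(VI.14)}$$

Going through the blocks in order, replace $z_{r,t}$ by zero whenever it would violate a bound in (VI.13). This changes nothing on $\Omega$. Now (VI.13) holds everywhere, and $z_{r,t}$ still depends only on $\omega_t$.

*Step 3: the mixture of biased laws.* We use a Cramér-type change of measure and a truncated second moment, as in sparse detection [6]. Let $Q_r$ be the law with density

$$L_r=\prod_j(1+z_{rj}\eta_j).$$

Under $Q_r$, given the earlier blocks, block $t$ has independent coordinates with mean $z_{r,t}$. Conditioning block by block shows that $L_rL_{r'}/\prod_j(1+z_{rj}z_{r'j})$ has mean one under $P$. Consequently,

$$\mathrm EL_r^2\le m^2,\qquad\mathrm E(L_rL_{r'};\Omega)\le1+o(1)\quad(r\ne r').$$

The first bound gives $Q_r(\Omega^c)\to0$. Furthermore,

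$$\log L_r=\sum_jz_{rj}(\eta_j-z_{rj})+|z_r|^2/2+o(1).$$

Under $Q_r$, the sum is centered and has variance at most $2\log m$. Hence $Q_r(L_r>m^{1-6\nu})\to0$, uniformly in $r$.

Let $\bar L$ be the average over $r\in I$ of $L_r1_\Omega1_{\{L_r\le m^{1-6\nu}\}}$. Then $\mathrm E\bar L^2\le m^{1-6\nu}/|I|+1+o(1)\le2$. By the Cauchy–Schwarz inequality,

$$\frac1{|I|}\sum_{r\in I}Q_r(\mathcal E)\le o(1)+\sqrt{2P(\mathcal E)}\longrightarrow0. \qquad\text{(VI.15)}$$

*Step 4: each biased law produces errors.* Fix $r\in I$ and put $b=\nu/(8B)$. Under $Q_r$, generate block $t<B$ in two moves, writing $\omega=\omega_t$ and $z=z_{r,t}$. First draw independent variables $\zeta_j$, equal to $\mathrm{Sgn}(z_j)$ with probability $|z_j|$ and to zero otherwise. Then replace the zeros in $J_t$ by fair signs. The following estimates are conditional on the past, and uniform in it.

In the first move, $\|z\|_1\le\sqrt{2m\log m}$. Bernstein's inequality and (VI.13) give $\max_i\vartheta_i(\zeta)\le3m^{-1/5}$ with probability $1-o(1)$. On that event, Lemma 2(a) gives

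$$h_r(\omega+\zeta)-h_r(\omega)=\langle\nabla_{r,t},\zeta\rangle+\tfrac12\zeta^TH\zeta+O(nm^{-3/5}),$$

where $H$ is the off-diagonal part of $\hat A_t^T\mathrm{diag}(a_i^r\phi_{i,2}(\omega))\hat A_t$. The remainder is $o(s)$, and $\|H\|_F\le C\|\rho\|_F\le Cs$. Since $z=\Pi_tz$,

$$|\mathrm E\,\zeta^TH\zeta|=|z^THz|\le C(\log^2m+n/m)|z|^2=o(s).$$

Since $\mathrm{Var}\,\zeta_j\le m^{-1/5}$,

$$\mathrm{Var}(\zeta^TH\zeta)\le4m^{-1/5}|Hz|^2+2m^{-2/5}\|H\|_F^2=o(s^2).$$

Apply Lemma 3 to $\langle\nabla_{r,t},\zeta-z\rangle$. We find that, with probability at least $c$, the first move changes $h_r$ by at least $\langle\nabla_{r,t},z\rangle-bs$.

In the second move, the change in $h_r$ is a sum of fair signs with coefficients $O(s)$, plus a conditional expectation of $\sum_ia_i^rf_i$. The latter is centered, and has $L^2$ norm $O(s)$ by Lemma 2(b) and (VI.6). By Lemma 3, the change is at least $-bs$ with probability at least $c$.

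The last block is uniform. With probability $1/2$ we have $\eta_r=-1$, which changes $h_r$ by $-\partial_rh_r(\omega_B)$. The remaining coordinates are treated as in the second move.

All these events occur together with probability at least $c^{2B}/2$. Since $h_r(0)=0$, on their intersection with $\Omega$ we have, by (VI.14),

$$\eta_r=-1,\qquad h_r(\eta)\ge\nu s/2-2Bbs>0 .$$

Thus $Q_r(\mathcal E)\ge c^{2B}/2-o(1)$ for every $r\in I$, contradicting (VI.15). □

**Proof of Theorem 2:** Part (a) follows from (VI.5), since $P^*$ is a multiple of $2^{-m}$. For (b), we may assume $P_e\le c_0$, so that Lemma 1 applies and $n\ge cm$. Fix $p=2l-1\ge3$ with $c_p\ne0$, and suppose $m^2/n\ge(\log m)^{4p+5}$. Then $c\le K\le\log m$.

*Step 1: a test tensor.* Let $\Pi$ project onto the eigenspaces of $\hat A^T\hat A$ with eigenvalues at most $C_1n/m$. For large $C_1$, Lemma 1 gives $\sum_i|\Pi\hat a_i|^2\ge n/2$. Set

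$$\psi_i=\hat a_i\otimes\Pi\hat a_i\otimes\hat a_i^{\otimes(l-2)},\qquad W=\sum_i\psi_i\psi_i^T,\qquad Z=W^{1/2}.$$

We regard $Z$ as a $2l$-linear form on $\mathbb R^m$; this is the canonical purification of quantum information theory. Let $e_r$ be the $r$th basis vector. Since $Z^2=W$,

$$\|Z\|_F^2\le n,\qquad\|Z(e_r,w,\cdot,..,\cdot)\|_F^2=\frac1m\sum_i(w^T\Pi\hat a_i)^2\le\frac{C_1n}{m^2}|w|^2. \qquad\text{(VI.16)}$$

Let $T=\sum_i\hat a_i^{\otimes2l}$. As $W$ has rank at most $n$ and trace at least $n/2$,

$$\langle Z,T\rangle=\sum_i\psi_i^TZ\psi_i=\mathrm{tr}\,W^{3/2}\ge2^{-3/2}n .$$

The entries of $T$ with a repeated index have sum of squares at most $Cm^{-1}\sum_{i,i'}\rho_{ii'}^{p-1}\le Cn^2/m^2$. They contribute $O(n^{3/2}/m)=o(n)$ to $\langle Z,T\rangle$.

Now partition $\{1,..,m\}$ uniformly at random into sets $J_0,..,J_p$ of prescribed, nearly equal sizes. Every tuple of distinct indices lies in $J_0\times..\times J_p$ with the same probability, which is at least $c$. Some partition therefore satisfies

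$$\sum_iZ(\hat a_i^{J_0},..,\hat a_i^{J_p})\ge cn. \qquad\text{(VI.17)}$$

*Step 2: a direction.* Let $\omega=\eta^{J_2\cup..\cup J_p}$. For $r\in J_0$, define $y_r\in\mathbb R^{J_1}$ and the corresponding derivative of $h_r$ at $\omega$ by

$$y_{rj}=\frac m{\sqrt n}Z(e_r,e_j,\eta^{J_2},..,\eta^{J_p}),\qquad X_r=\sum_ia_i^r\phi_{i,1}(\omega)u_i(y_r).$$

By (VI.16), $\mathrm E(w^Ty_r)^2\le C_1|w|^2$, and so $\|X_r\|_2\le Cn$. By (VI.4), $\sum_{r\in J_0}\mathrm EX_r$ equals $g_pm^{3/2}n^{-1/2}$ times the left side of (VI.17). We can thus fix $r$ with $\mathrm E|X_r|\ge c\sqrt{nm}$, and we write $y=y_r$.

Since $\mathrm E|y|\le C\sqrt m$, the Cauchy–Schwarz inequality shows that, for small $c'$,

$$|X_r|\ge c'\sqrt n\,(|y|+\sqrt m) \qquad\text{(VI.18)}$$

with probability at least $cm/n\ge c/m$. By hypercontractivity, the bounds

$$\|y\|_\infty,\ \|\hat Ay\|_\infty\le(\log m)^p \qquad\text{(VI.19)}$$

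fail with probability $o(1/m)$.

*Step 3: the bias.* Fix $\omega$ satisfying (VI.18) and (VI.19), and put $t_0=C_2Ks/|X_r|$ with $C_2$ large. Then

$$t_0\le CK\sqrt n/m,\qquad t_0|y|\le CK\sqrt{n/m} .$$

For $|t|\le t_0$, we have $\|ty\|_\infty\le1$, and the quantity $C\vartheta_i(ty)$ of Lemma 2(a) is at most $(n/m^2)^{1/4}$. Hence $t\mapsto h_r(\omega+ty)$ differs from its Taylor polynomial of degree $\lceil4K\rceil$ by at most $Cn(n/m^2)^K=Cn/m=o(s)$.

Bernstein's polynomial inequality states that $t_0|f'(0)|\le k\max_{|t|\le t_0}|f(t)|$ when $f$ has degree $k$. It provides a $t$ with $|t|\le t_0$ and $|h_r(\omega+ty)|\ge cC_2s$.

Let $Q$ be the product law with mean $\omega+ty$. Conditioning on the coordinates outside $J_0$ and using (VI.2), we get $\mathrm E_Q(\eta_rh_r)\le Cs$, with $C$ independent of $C_2$. For large $C_2$, therefore,

$$2\mathrm E_Q(|h_r|;\eta_rh_r<0)=\mathrm E_Q|h_r|-\mathrm E_Q(\eta_rh_r)\ge s .$$

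As $|h_r|\le Cn\sqrt m$, this gives $Q(\mathcal E)\ge c/m$. By the Cauchy–Schwarz inequality,

$$Q(\mathcal E)^2\le P(\mathcal E\,|\,\omega)\prod_j(1+t^2y_j^2)\le P(\mathcal E\,|\,\omega)\exp(CK^2n/m).$$

Averaging over $\omega$ yields $P(\mathcal E)\ge cm^{-3}\exp(-CK^2n/m)>0$. When $n\ge m\log m$, the prefactor is absorbed into the exponent. □
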